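# Generating random digraphs with fixed degrees is NP-hard under any non-star subgraph count or any triad count

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of generating a uniformly random loopless digraph with the same in-degrees, out-degrees and motif statistics as an observed one. We determine its worst-case complexity for every fixed list of subgraph counts and triad census entries. If only stars are counted, there is a polynomial-time almost uniform sampler. If the list contains any other subgraph count, or any of the sixteen triad counts, then no polynomial-time algorithm comes within a fixed total variation distance less than 1 of uniform, unless NP = RP. This holds although a valid digraph is supplied, and whatever other motif statistics are in the list. For the same lists we prove, with no complexity assumption, that moves of bounded size cannot make a Markov chain irreducible on all inputs. The results cover mutual dyads, transitive triads and the full triad census.

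**Keywords:** *MCMC, adjacency matrix, constrained distribution, triad census, network motif, computational complexity*

## 1 Introduction

A standard way to judge a feature of an observed network is to compare it with random networks that share some of its statistics. For directed networks one begins by fixing the row and column sums of the adjacency matrix. Social network analysts then fix the number $M$ of mutual dyads, so that reciprocity is not mistaken for higher-order structure (Wasserman, 1977). One would like to go on and fix transitive triads or larger motifs.

Tao (2016) showed that the local moves proposed for fixing $M$ do not connect the valid matrices. He gave a Markov chain Monte Carlo (MCMC) algorithm with global moves that is always irreducible. He observed that it can also hold transitive triads, $k$-stars or any entry of the triad census constant, and left open whether the resulting algorithms are feasible.

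We settle the worst-case form of this question for all algorithms. Among subgraph counts and triad counts, the only ones that can be fixed efficiently are the star counts, unless NP = RP. These are already determined by the degrees.

It would not be enough to show that a valid digraph is hard to find, because an analyst always has one. We must hide a hard problem among the digraphs that agree *exactly* with a known one, on every statistic in the list. Our main tool is a "ballast" construction, which makes the values of all motif statistics up to a fixed order nearly independent of the hidden solution.

Section 2 states the results and Section 3 reviews earlier work. Section 4 gives the general reduction and Section 5 the constructions on which it rests. Section 6 concludes.

## 2 Constrained distributions

A *digraph* is a square 0–1 matrix $A$ with zero diagonal. Its *margins* are its out-degrees $d_i^+$ and in-degrees $d_i^-$. For a digraph $F$, the *subgraph count* $\mathrm{sub}_F(A)$ is the number of injective maps from the vertices of $F$ to those of $A$ that send arcs to arcs.

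A *motif statistic* is a rational linear combination of finitely many subgraph counts. Its *order* is the largest number of vertices of a pattern $F$ involved. A *triad count* is the number of three-vertex sets that induce a given one of the sixteen triads. By inclusion–exclusion it is a motif statistic.

Fix a finite list $\Theta$ of motif statistics. The *fibre* $\Omega_\Theta(A)$ is the set of digraphs with the same margins and the same value of $\Theta$ as $A$. Problem URC$\Theta$0 is: given $A$, generate a uniformly random element of $\Omega_\Theta(A)$. The empty list gives Tao's Problem URC0, and $\Theta=M$ gives his Problem URCM0.

*Definition 1*
A digraph is a *star* if all its arcs have a common tail or all have a common head. Isolated vertices are allowed. The list $\Theta$ is *rich* if one of its entries is a triad count, or is $\mathrm{sub}_F$ for some $F$ that is not a star. Its other entries may be arbitrary motif statistics.

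*Theorem 1*

(a) If every entry of $\Theta$ counts a star, then Problem URC$\Theta$0 can be solved to total variation distance $\varepsilon$ in time polynomial in the number of vertices and $\log(1/\varepsilon)$.

(b) If $\Theta$ is rich and $\varepsilon<1$ is fixed, then no polynomial-time randomized algorithm solves Problem URC$\Theta$0 to total variation distance $\varepsilon$ on all inputs, unless NP = RP.

Part (b) follows from a stronger statement. An instance of *three-dimensional matching* (3DM) consists of disjoint sets $X_1,X_2,X_3$ of size $q$ and a set of $m$ triples in $X_1\times X_2\times X_3$. A *matching* is a set of triples covering every element exactly once. Deciding whether one exists is NP-complete (Karp, 1972).

*Theorem 2*
Let $\Theta$ be rich and fix $\eta>0$. Given a 3DM instance and one matching, one can generate in polynomial time a random digraph $A$, with a polynomial-time decoding of the elements of $\Omega_\Theta(A)$ as matchings. Averaged over $A$, the decoding of a uniform element of $\Omega_\Theta(A)$ is within total variation distance $\eta$ of a uniform matching.

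*Theorem 3*
Let $\Theta$ be rich. There is $\gamma>0$ such that, for infinitely many $N$, some fibre on $N$ vertices is not connected by moves that stay in the fibre and change fewer than $N^\gamma$ entries.

## 3 Previous results

### *3.1 Problem URC0*

Rao *et al.* (1996) proved that tetrad and hexad swaps connect all digraphs with given margins. Jerrum *et al.* (2004) gave a fully polynomial almost uniform sampler for the subgraphs of any bipartite graph with prescribed degrees. This solves Problem URC0. Star counts are functions of the margins, so it also proves Theorem 1(a). When loops are allowed, the swap chain itself mixes rapidly for all margins (Fu *et al.*, 2026).

### *3.2 Problem URCM0*

McDonald *et al.* (2007) asked whether a small set of moves connects every fibre, and Tao (2016) gave counterexamples. Jiang *et al.* (2015) proved that maximizing $M$ for given margins is NP-hard, using the hardness of three-colour tomography (Dürr *et al.*, 2012). We use their encoding of three-colour tables as digraphs in Section 5.1. Their result concerns finding a digraph, and does not address sampling when one is given.

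### *3.3 Other motifs*

Tabourier *et al.* (2011) proposed switching several arcs at once. Nishimura (2017) gave disconnected examples for undirected graphs with triangle constraints. Preti *et al.* (2024) showed that no bounded switch size suffices for bipartite graphs with a fixed number of butterflies. Devanny *et al.* (2016) proved hardness of realization when triangle information is added to the joint degree matrix.

Theorem 2 is in the spirit of the universality theorem of De Loera & Onn (2006) for three-way tables.

## 4 Proposed reduction

The reduction has three steps. We encode matchings as the maximizers of a simple objective. We add padding so that $\Theta$ controls that objective. Finally we add ballast so that $\Theta$ reveals almost nothing else.

### *4.1 Preliminaries*

*Lemma 1*
Suppose there are numbers $\alpha_i,\beta_j$ such that, for $i\ne j$, we have $A_{ij}=1$ whenever $\alpha_i+\beta_j>0$ and $A_{ij}=0$ whenever $\alpha_i+\beta_j<0$. Then the same holds for every digraph with the margins of $A$.

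*Proof*
The sum $\sum(\alpha_i+\beta_j)A_{ij}$ depends only on the margins. The stated condition says that it takes its largest value over all digraphs. □

We use two classes of vertex-coloured digraphs, each with an associative *sum* $A\oplus B$ on the disjoint union of the vertex sets.

- *Plain digraphs* are arbitrary and have one colour. The sum adds all arcs from $A$ to $B$.
- *Split digraphs* have colours $L$ and $R$, all arcs inside $L$, and no arcs inside $R$. The sum adds mutual dyads between every $L$-vertex of $A$ and every vertex of $B$. This is a directed form of the composition of Tyshkevich (2000).

A digraph with the margins of a split digraph is split with the same colours: apply Lemma 1 with $\alpha=\beta=1$ on $L$ and $-1$ on $R$.

In both classes, the digraphs with the margins of $A\oplus B$ are exactly the sums $A'\oplus B'$ in which $A',B'$ have the margins of $A,B$. For plain sums, apply Lemma 1 with $(\alpha,\beta)=(1,-1)$ on $A$ and $(-1,1)$ on $B$. For split sums take $\alpha=\beta$, equal to $2,-2$ on the colours $L,R$ of $A$ and to $1,-1$ on those of $B$.

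For a coloured pattern $F$, let $\mathrm{sub}_F$ count colour-preserving maps. Sorting maps by the set $S$ of vertices sent into $A$ gives

$$\mathrm{sub}_F(A\oplus B)=\sum_S \mathrm{sub}_{F[S]}(A)\,\mathrm{sub}_{F-S}(B). \tag{1}$$

Here $S$ runs over the sets for which the sum rule supplies all arcs of $F$ between $S$ and its complement. This family depends only on $F$, and it contains the empty set and the full set.

We need the following statistics.

- $T$ is the number of ordered triples with $x\to y$, $y\to z$ and $x\to z$.
- $C$ is the number of directed 3-cycles, and $C^*$ the number of induced ones (triad 030C).
- $Q$ is the number of *butterflies*, in which two vertices both point to two others.
- $W=\sum_{x,y}A_{xy}(d_x^+-1)(d_y^--1)$.

The pattern with arcs $x\to y'$, $x\to y$, $x'\to y$ has count $W-T$, since $W$ also counts the maps with $x'=y'$.

*Definition 2*
An *objective* $\Psi$ is one of the following, where $a,b,c\ge0$ are constants.

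| Type | Class | $\Psi$ | Condition |
|---|---|---|---|
| 1 | split | $M$ | |
| 2 | plain | $aT+bC-cM$ | $a>0$ |
| 3 | plain | $b(T-W)-aM$ | $b>0$ |
| 4 | plain | $bC-cM$, or $C^*$ | $b>0$ |
| 5 | plain | $aM+b(W-T)+cQ$ | $c>0$ |

We write $\mathrm{Opt}(A)$ for the set of maximizers of $\Psi$ among digraphs with the margins and colours of $A$. We call $A$ *optimal* if $A\in\mathrm{Opt}(A)$.

For each objective, $\Psi(A\oplus B)-\Psi(A)-\Psi(B)$ depends only on margins and colours. This is immediate for $M$, $C$ and $C^*$. For $T$, $W-T$ and $Q$ it follows from (1), since all proper induced subgraphs of their patterns are stars. Hence

$$\mathrm{Opt}(A\oplus B)=\{A'\oplus B' : A'\in\mathrm{Opt}(A),\ B'\in\mathrm{Opt}(B)\}. \tag{2}$$

The next statement is proved in Section 5.

*Proposition 1*
Fix an objective. Given a 3DM instance and one matching, one can construct in polynomial time an optimal digraph $A_0$ and a polynomial-time decoding map from $\mathrm{Opt}(A_0)$ onto the matchings. All matchings have equally many preimages. If two matchings differ in $t$ triples, any preimages of them differ in at least $t$ entries.

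### *4.2 Selection of an objective*

*Lemma 2*
Let $\Theta$ be rich. There is an objective $\Psi$ and a padding $A\mapsto A^*$ on its class with the following properties. The padding adds a digraph of polynomial size that depends only on the number $n$ of vertices of $A$, and joins it to the vertices of $A$ according to their colours. Moreover:

(i) the digraphs with the margins of $A^*$ are the $(A')^*$ with $A'$ having the margins of $A$;

(ii) for such $A'$, if $\Theta((A')^*)=\Theta(A^*)$ then $\Psi(A')=\Psi(A)$.

*Proof*
**Subgraph counts.** Suppose $\Theta$ contains $\mathrm{sub}_F$, where $F$ has $f$ vertices and is not a star. Add $p>2^fn^f+f$ vertices, each joined in both directions to all other vertices. Their degrees force these arcs, which gives (i). We have

$$\mathrm{sub}_F(A^*)=\sum_{j=0}^f (p)_{f-j}\,\Psi_j(A),\qquad \Psi_j=\sum_{|S|=j}\mathrm{sub}_{F[S]},$$

where $(p)_r$ is a falling factorial.

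Let $k$ be the least size of a set $S$ with $F[S]$ not a star. For $j<k$ the integer $\Psi_j$ is determined by the margins. The terms with $j>k$ are nonnegative and their total is less than $(p)_{f-k}$. So the margins and $\mathrm{sub}_F(A^*)$ determine $\Psi_k(A)$.

Since $F$ is not a star, it has two arcs with different tails and different heads. Thus $k\le4$. Write $\equiv$ for equality up to a function of the margins. In each case below, the constants $a,b,c$ are nonnegative and not all zero.

- If $k=2$, then $\Psi_2$ is, up to $\equiv$, a positive multiple of $M$.
- If $k=3$, then $F$ has no mutual dyad. The non-stars on three vertices are the transitive triangle, the 3-cycle and the directed path. The path has count $\sum d_i^+d_i^--2M$. Hence $\Psi_3\equiv aT+bC-cM$.
- If $k=4$, then no vertex of $F$ has both an incoming and an outgoing arc. The non-stars on four vertices are two disjoint arcs, the pattern counted by $W-T$, and the butterfly. The number of ordered pairs of arcs with different tails and different heads is determined by the margins. Exactly $2\sum d_i^+d_i^--2M$ of these pairs share a vertex, so the count of two disjoint arcs is $\equiv 2M$. Hence $\Psi_4\equiv aM+b(W-T)+cQ$.

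In every case $\Psi_k$ is, up to $\equiv$, a nonzero multiple of an objective. When it is a multiple of $M$ we restrict to split digraphs.

**Triad counts.** For 030C take $\Psi=C^*$ and no padding. Let $H$ be any other triad. We can name its vertices $z,i,j$ so that $H_{zi}\ge H_{zj}$ and $H_{iz}\ge H_{jz}$. Indeed, this fails at a vertex $z$ only if $z$ has one unreciprocated arc going out and one coming in, and only 030C has this at every vertex.

Take $\Psi=M$ on split digraphs. Add $p>n^3$ vertices, each related to $L$ as $z$ is to $i$, and to $R$ as $z$ is to $j$. Put $\alpha=\beta=2$ on $L$ and $\alpha=\beta=-2$ on $R$. Give the new vertices $\alpha=5$, $1$ or $-3$ according as they point to both colours, to $L$ only, or to neither. Define $\beta$ likewise from their incoming arcs. Their $\alpha+\beta$ is nonzero, and we join them to each other according to its sign. Lemma 1 gives (i).

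The margins determine the number of arcs from $L$ to $R$ and the number from $R$ to $L$. So the numbers of null and of mutual $L$–$R$ dyads are $\equiv M$, and the number of each kind of asymmetric $L$–$R$ dyad is $\equiv-M$.

A new vertex and an $L$–$R$ dyad induce $H$ for a nonempty set of dyad states, all with the same number of arcs. These triples therefore contribute $\equiv p\kappa M$ with $\kappa\in\{1,-1,-2\}$. All other triples containing a new vertex contribute a constant. Triples inside $A$ contribute less than $p$. This gives (ii). □

### *4.3 Ballast*

Let $h$ be the largest order of an entry of $\Theta$. Let $v(X)$ be the vector of counts in $X$ of all coloured patterns with at most $h$ vertices. By the argument for (1), $v(X)$ determines $\Theta(X^*)$.

*Lemma 3*
Fix an objective, $h$ and $\eta>0$. For each $n$ one can construct in polynomial time a sum $Z$ of digraphs from a fixed finite list, with the following property. Let $\mathbf Z$ be uniform on $\mathrm{Opt}(Z)$, and let $A,A'$ be optimal $n$-vertex digraphs with the same margins and colours. Then the laws of $v(A\oplus\mathbf Z)$ and $v(A'\oplus\mathbf Z)$ are within total variation distance $\eta$.

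*Proof*
Call $(X,X')$ a *$k$-pair* if $X$ and $X'$ are optimal, have the same margins and colours, and have equal counts of all coloured patterns with fewer than $k$ vertices. Let $\delta_k(X,X')$ be the vector of differences of their counts of $k$-vertex patterns. By (1) and (2), if $(X,X')$ and $(Y,Y')$ are $k$-pairs, then so is $(X\oplus Y,X'\oplus Y')$, and

$$\delta_k(X\oplus Y,X'\oplus Y')=\delta_k(X,X')+\delta_k(Y,Y'). \tag{3}$$

The vectors $\delta_k$ of *all* $k$-pairs, of all sizes, generate a subgroup $\Lambda_k$ of a lattice of fixed dimension. Such a subgroup is finitely generated. So we can fix finitely many $k$-pairs $(G_{ki},G'_{ki})$ whose vectors $\delta_{ki}$ are nonzero and generate $\Lambda_k$. Express a basis of $\Lambda_k$ in terms of these generators. Then every $\delta\in\Lambda_k$ can be written as $\sum_i t_i\delta_{ki}$ with integers $t_i=O(\|\delta\|_\infty)$.

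Put $Z=Z_1\oplus\dots\oplus Z_h$. Here $Z_k$ is the sum of $K_k=\lceil\lambda n_k^{2h}\rceil$ copies of each $G_{ki}$, the number $n_k$ is $n$ plus the number of vertices in $Z_1,\dots,Z_{k-1}$, and $\lambda$ is a large constant. Since $h$ is fixed, $Z$ has polynomial size. By (2), in $\mathbf Z$ each copy of $G_{ki}$ is independently uniform on $\mathrm{Opt}(G_{ki})$.

We couple two samples $\mathbf Z,\mathbf Z'$ one section at a time. Suppose that

$$X=A\oplus\mathbf Z_1\oplus\dots\oplus\mathbf Z_{k-1},\qquad X'=A'\oplus\mathbf Z'_1\oplus\dots\oplus\mathbf Z'_{k-1}$$

form a $k$-pair, as they do for $k=1$. Write $\delta_k(X,X')=\sum_i t_i\delta_{ki}$ with $t_i=O(n_k^h)$.

For each $i$, choose the same set of copies in both samples to be in one of the states $G_{ki},G'_{ki}$. Give every other copy the same state in both samples. The chosen set has size $r_i\ge K_k/|\mathrm{Opt}(G_{ki})|$, except with probability tending to zero as $\lambda$ grows.

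Given this set, the number of copies in state $G_{ki}$ is $\mathrm{Bin}(r_i,1/2)$ in each sample. Shifting this law by $t_i$ changes it by $O(|t_i|/\sqrt{r_i})=O(\lambda^{-1/2})$ in total variation. So, except with that probability, we can make the number in $\mathbf Z'_k$ exceed the number in $\mathbf Z_k$ by exactly $t_i$. Given these numbers, we place the states uniformly.

The two states of each copy form a $k$-pair. By (3), $\delta_k(\mathbf Z_k,\mathbf Z'_k)=-\sum_i t_i\delta_{ki}$. Hence $X\oplus\mathbf Z_k$ and $X'\oplus\mathbf Z'_k$ form a $(k+1)$-pair. After $h$ stages the vectors $v$ agree. For large $\lambda$ the total failure probability is below $\eta$. □

*Remark 1*
We do not exhibit the digraphs $G_{ki}$. They and their sets of optimal states form a finite table that depends only on $\Psi$ and $h$, so the table can be built into the algorithm.

### *4.4 Proofs of the theorems*

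*Proof of Theorem 2*
Take $\Psi$ from Lemma 2, $A_0$ from Proposition 1 and $Z$ from Lemma 3. Output $A=(A_0\oplus\mathbf Z)^*$. The summands of $\mathbf Z$ are independent choices from fixed finite sets. They can be sampled with an exponentially small error, which we absorb in $\eta$.

Let $\mathcal O=\mathrm{Opt}(A_0\oplus Z)$. By Lemma 2,

$$\Omega_\Theta(A)=\{X^*: X\in\mathcal O,\ \Theta(X^*)=\Theta(A)\}.$$

Decode $X^*$ by applying Proposition 1 to the first summand of $X$.

Let $\mathbf X$ be uniform on $\mathcal O$. By (2) and Lemma 3, the law of $\Theta(\mathbf X^*)$ is within $\eta$ of the law of $\Theta(A)$. Drawing a uniform element of the fibre is an operation that depends only on this value, and it preserves the law of $\mathbf X^*$. So a uniform element of $\Omega_\Theta(A)$ is within $\eta$ of $\mathbf X^*$ in law. The first summand of $\mathbf X$ is uniform on $\mathrm{Opt}(A_0)$, so it decodes to a uniform matching. □

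It is known that finding a second matching is hard (Ueda & Nagao, 1996). We use the following explicit form.

*Lemma 4*
From a 3DM instance $I$ one can construct an instance $I^+$ with one known matching, whose other matchings correspond bijectively to those of $I$.

*Proof*
Let the elements of $I$ be $x_i,y_i,z_i$, with $i$ taken modulo $q$. Add elements $a_i,a'_i,b_i,b'_i,c_i,c'_i$ and two kinds of triples:

- first kind: $(x_i,b_i,c_i)$, $(a_i,y_i,c'_i)$, $(a'_i,b'_i,z_i)$;
- second kind: $(a_i,b'_i,c_i)$, $(a'_i,b_{i+1},c'_i)$.

Each new element lies in exactly one triple of each kind, and these incidences connect all the new triples. So a matching contains all triples of one kind and none of the other. The first kind covers every element. The second kind leaves exactly the elements of $I$ to be covered. □

*Proof of Theorem 1(b)*
Choose $K$ and $\eta$ with $2^{-K}+\eta<1-\varepsilon$. Given $I$, apply Theorem 2 to $K$ disjoint copies of $I^+$. Run the supposed sampler and decode its output.

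If $I$ has a matching, then all but a fraction $2^{-K}$ of the matchings of the union contain a matching of $I$. We therefore find one with probability at least $1-2^{-K}-\eta-\varepsilon>0$. The answer can be checked, so 3DM is in RP. □

*Proof of Theorem 3*
Let $I$ consist of $q$ disjoint triples. Then $I^+$ has exactly two matchings, and they differ in all $6q$ triples. Choose $A,A'\in\mathrm{Opt}(A_0)$ that decode to them.

By Lemma 3 with $\eta=1/2$, there are $Y,Y'\in\mathrm{Opt}(Z)$ with $v(A\oplus Y)=v(A'\oplus Y')$. So $(A\oplus Y)^*$ and $(A'\oplus Y')^*$ lie in one fibre. Every element of that fibre decodes to one of the two matchings. Any path between these two digraphs has a step that changes the decoding, and that step changes at least $6q$ entries. The number of vertices is polynomial in $q$. □

## 5 Constructions

We now prove Proposition 1. For an element $x$, let $\nu(x)\ge1$ be the number of triples containing it. Number the elements of each $X_i$ from $1$ to $q$.

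### *5.1 Mutual dyads*

We first replace the instance by a labelled system. It has disjoint sets $Y_1,Y_2,Y_3$, a demand for each element, and a set of *points* $P=(P^1,P^2,P^3)\in Y_1\times Y_2\times Y_3$. It also has integer labels $\ell$, distinct within each $Y_i$, such that

$$\ell(P^1)+\ell(P^2)+\ell(P^3)=0 \quad\text{for every point } P. \tag{4}$$

A *solution* is a set of points that covers each element as often as it demands.

For $x\in X_i$, put into $Y_i$ the element $x$ with demand 1 and a dummy $\bar x$ with demand $\nu(x)-1$. Set $\ell(x)=5x$. Set $\ell(\bar x)=5x+1$ for $i=1,2$ and $\ell(\bar x)=5x-2$ for $i=3$. For each triple $(x,y,z)$, add six private elements $e_1,\dots,e_6$ of demand 1, and six points

$$\begin{aligned}P_1&=(x,e_6,e_1), & P_2&=(e_2,\bar y,e_1), & P_3&=(e_2,e_3,z),\\ P_4&=(\bar x,e_3,e_4), & P_5&=(e_5,y,e_4), & P_6&=(e_5,e_6,\bar z).\end{aligned}$$

Cyclically consecutive points share a private element. So a solution takes either the three odd points or the three even points. The triples whose odd points are taken form a matching, and this is a bijection between solutions and matchings.

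Set $\ell(e_6)=t$, a positive multiple of $100q$ that is different for each triple. Solve (4) for $P_1,\dots,P_5$ in turn. The labels of $e_1,\dots,e_5$ are then within $35q$ of $-t,t,-t,t,-t$, so labels are distinct within each $Y_i$. The odd points and the even points have the same total label, so (4) also holds for $P_6$.

Let $L$ be the set of points and $R=Y_1\cup Y_2\cup Y_3$. Give each $L$–$R$ dyad one of three states: 1 (null), 2 (an arc from $L$ to $R$ only) or 3 (mutual). A table of states defines a split digraph in which every arc from $R$ to $L$ is reciprocated. Such a digraph maximizes $M$. The other maximizers are exactly the tables with the same number of each state in every row and every column.

Take indices and states modulo 3. Given a solution, define the entry $(P,y)$ for $y\in Y_i$ as follows.

- If $\ell(P^i)<\ell(y)$, the state is $i+1$.
- If $\ell(P^i)>\ell(y)$, the state is $i+2$.
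- If $P^i=y$, we call the entry a *tie*. Its state is $i+1$ if $P$ is in the solution, and $i+2$ otherwise.

The three ties in a row hold each state once. The column counts are fixed by the demands. So all solutions give the same counts. Let $A_0$ come from the given matching.

Conversely, by (4) we can choose numbers $u_P(1),u_P(2),u_P(3)$ with $u_P(i+1)-u_P(i+2)=\ell(P^i)$ for all $i$. For $y\in Y_i$ put $u_y(i+1)=0$ and $u_y(i+2)=\ell(y)$, and make $u_y(i)$ very large. Charge $u_P(j)+u_y(j)$ for state $j$ in entry $(P,y)$.

The table of $A_0$ uses a cheapest state in every entry. The total cost depends only on the row and column counts, so every table with those counts does the same. Such a table agrees with that of $A_0$ outside the ties, and the tie in $Y_i$ has state $i+1$ or $i+2$.

The three ties of a row must hold distinct states. Hence they all take the first option or all take the second. The column counts then say that the rows taking the first option form a solution.

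Thus $\mathrm{Opt}(A_0)$ is in bijection with the matchings. Changing the status of a triple changes the rows of its points. This proves Proposition 1 for type 1.

*Remark 2*
This construction gives an unconditional bound for the algorithm of Tao (2016) on Problem URCM0. Apply it to the instance $I^+$ in the proof of Theorem 3. The fibre consists of two digraphs on $N=90q$ vertices.

To pass between them, $36q$ entries equal to 1 in the columns of $R$ must be inverted. Each must have its independent uniform pointer aimed at an inverted zero of the same column. Every element lies in two points, so there is at most one such zero, among at least $|R|-1$ choices. An iteration therefore moves with probability at most $2^{-36q}$, and the mixing time is $2^{\Omega(N)}$.

### *5.2 Partitions*

The remaining constructions use a form of the reduction to 4-PARTITION in Garey & Johnson (1979). We make $4m$ labelled items, each a vector with eight coordinates.

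- Each triple $(x_1,x_2,x_3)$ gives a *tag* $(1,0,0,0;\,q-x_1,q-x_2,q-x_3;\,0)$.
- Each $x\in X_i$ gives one *actual* item and $\nu(x)-1$ *dummy* items. They have 1 in coordinate $1+i$ and $x$ in coordinate $4+i$. For $i=1,2,3$ the last coordinate is $1,1,0$ for actual items and $0,0,2$ for dummies. The other coordinates are zero.

The target is $(1,1,1,1;q,q,q;2)$. Read all vectors as integers in base $8mq+1$, so that no sum of items has a carry. Multiply them by a common factor so that every item exceeds both $300m^3$ and a large constant depending on $\Psi$. Call the resulting items $w_1,\dots,w_{4m}$ and the target $\sigma$. These numbers are polynomially bounded, and $\sum w_i=m\sigma$.

A set of items has sum $\sigma$ exactly when it consists of a tag and items for its three elements, all actual or all dummy. A *partition* divides the items into $m$ such sets. The tags grouped with actual items form a matching, and each matching arises from $\prod_x(\nu(x)-1)!$ partitions.

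In each construction below, every optimal digraph represents a partition, and every partition is represented equally often. Each part is read from its own row or column of the matrix, and contains one tag. This gives the last assertion of Proposition 1. We take $A_0$ to represent a partition arising from the given matching.

### *5.3 Transitive triads*

For types 2 and 3, use the following vertices:

- $4m$ *senders* $u_i$, with out-degree 1 and in-degree $w_i-1$;
- $m$ *receivers*, with out-degree 0 and in-degree $\sigma$;
- $n_0=\sum(w_i-1)$ *leaves*, with out-degree 2 and in-degree 0.

Call an arc $x\to u$ into a sender *closed* if $x$ also points to the target of $u$. Then $x$ must be a leaf. The number of closed arcs is $T$, so $T\le n_0$.

If $T=n_0$, every arc into a sender comes from a leaf. So all senders point to receivers, and each leaf points to one sender and to that sender's target. The in-degrees of the receivers then say that their sets of senders form a partition. Each partition arises from $m!\,n_0!/\prod(w_i-1)!$ digraphs, all with $M=C=0$.

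It remains to show that these are exactly the optimal digraphs. Directed 3-cycles consist of senders and are vertex-disjoint. Let $u\to u'\to u''\to u$ be one. If $x\to u$ is closed, then $x\to u'$ is an arc that is not closed. So at least half of the arcs into the cycle are not closed, and

$$T\le n_0-\tfrac32\,(\min_i w_i-1)\,C.$$

As the items are large, $aT+bC-cM\le an_0$, with equality exactly when $T=n_0$. This settles type 2.

For type 3, only arcs from leaves contribute to $W$. Hence

$$W=\sum_y d_y^-(d_y^--1)-\sum_i\bigl(d^-_{\mathrm{target}(u_i)}-1\bigr).$$

Receivers have the largest in-degree. So the digraphs with $T=n_0$ also minimize $W$ and $M$, and they are exactly the optimal ones.

### *5.4 Cyclic triads*

For type 4, use the following vertices:

- $4m$ senders $u_i$, with out-degree 1 and in-degree $w_i$;
- $m$ receivers, with out-degree $\sigma$ and in-degree 4;
- $m\sigma$ leaves, with out-degree 1 and in-degree 1.

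Senders and receivers are called *hubs*. A leaf $x$ is *good* if it lies on a cycle $y\to x\to u\to y$ with $y$ a receiver and $u$ a sender.

If all leaves are good, then the sets of senders of the receivers form a partition. Each partition arises from $m!\,(m\sigma)!/\prod w_i!$ such digraphs, all with $C=C^*=m\sigma$ and $M=0$. Since $C^*\le C$ and $M\ge0$, it suffices to show that $C\ge m\sigma$ forces all leaves to be good.

Each leaf lies on at most one 3-cycle. Let $g$ leaves lie on a 3-cycle with two hubs. Then

$$m\sigma\le C\le(5m)^3+g+\tfrac12(m\sigma-g), \tag{5}$$

so $g\ge m\sigma-250m^3$. At most $4m$ leaves receive an arc from a sender, and at most $4m$ point to a receiver. Hence at least $m\sigma-258m^3$ leaves are good.

If some $u_i$ did not point to a receiver, at most $m\sigma-w_i$ leaves would be good. This is impossible because $w_i>300m^3$. So all senders point to receivers, and these are all the arcs into receivers.

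It follows that every arc between hubs joins a sender and a receiver, so no 3-cycle lies among the hubs. It also follows that every leaf counted by $g$ is good. We may now drop the term $(5m)^3$ from (5), which gives $g=m\sigma$.

### *5.5 Butterflies*

For type 5, put $\tau=4m\sigma^2$, $D=8m\tau\sigma^2$ and $D_i=D+i(\tau+2)$. Then $D\le D_i\le2D$. For each item $i$ take a group $V_i$ of $\sigma$ vertices of out-degree 0. Of these, $w_i$ are *high*, with in-degree $D_i+1$, and the rest have in-degree $D_i$. Take $m+\sum D_i$ *sources*, with in-degree 0 and out-degree $\sigma$.

Here $M=T=0$ and $W$ is determined by the margins. So the optimal digraphs are those that maximize $Q$.

Let $\mu_{xx'}$ be the number of common targets of sources $x,x'$, and put $\phi(k)=k(\sigma-k)$. Summing over unordered pairs of sources, we have $Q=\sum\binom{\mu_{xx'}}2$, while $\sum\mu_{xx'}$ is determined by the margins. Maximizing $Q$ is therefore the same as minimizing

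$$E=\sum\phi(\mu_{xx'}).$$

Given a partition, let $D_i$ sources point to all of $V_i$, for each $i$. Let each of the other $m$ sources point to the high vertices of the groups in one part. Every partition gives the same number of digraphs in this way. They all have

$$E=E_0=\sum_iD_i\,\phi(w_i)\le2Dm\sigma^2.$$

We show that every digraph with $E\le E_0$ has this form.

Sort the sources into classes with equal target sets. Let $y$ be a vertex of some group, and let the largest class pointing to $y$ have size $r$. At least $d_y^-(d_y^--r)/2$ pairs of sources pointing to $y$ lie in different classes. Each such pair adds at least 1 to $E$. Hence $d_y^--r\le2E_0/D\le\tau$.

This class has more than $\tau$ members, so it is also the largest class at every other vertex $y'$ to which it points. Thus $|d_y^--d_{y'}^-|\le\tau$, and $y'$ lies in the group of $y$. So for each $i$ there are $r_i\ge D_i-\tau$ sources whose target set is exactly $V_i$.

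Call a source *extra* if its target set is not a group. Let $k_{xi}<\sigma$ be the number of targets of an extra source $x$ in $V_i$. Then

$$\sum_xk_{xi}=\sigma(D_i-r_i)+w_i,\qquad E\ge\sum_ir_i\sum_x\phi(k_{xi}). \tag{6}$$

For $0<k,k'<\sigma$, the difference $\phi(k)+\phi(k')-\phi((k+k')\bmod\sigma)$ equals $2kk'$ or $2(\sigma-k)(\sigma-k')$, and so is positive. There are two cases for each $i$.

- If at least two of the $k_{xi}$ are nonzero, then $\sum_x\phi(k_{xi})\ge\phi(w_i)+1$. The $i$th term in the bound (6) for $E$ is at least $(D_i-\tau)(\phi(w_i)+1)$, which exceeds $D_i\phi(w_i)$.
- If only one is nonzero, then it equals $w_i$ and $r_i=D_i$. The $i$th term equals $D_i\phi(w_i)$.

Since $E\le E_0$, the second case holds for every $i$. Each group is then met by exactly one extra source, in precisely its high vertices. Every extra source has out-degree $\sigma$, so the extra sources define a partition. This completes the proof of Proposition 1. □

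## 6 Conclusion

We have classified uniform sampling of digraphs with fixed degrees under any fixed list of subgraph counts and triad counts. Star counts add nothing to the degrees. Every other such constraint makes sampling NP-hard, even from an observed network, and rules out irreducible chains with bounded moves. Adding further motif statistics removes neither obstacle. In particular this applies to Problem URCM0, to the list $(M,T,k_3)$ suggested by Tao (2016), where $k_3$ counts 3-stars, and to the full triad census.

These are worst-case results. The hard instances have very uneven degrees, and the reductions produce polynomials of high degree. They do not say that a given algorithm fails on typical data, but any polynomial-time guarantee for a rich list must restrict the input, unless NP = RP.

The theorems do not classify lists that are neither rich nor made of star counts. Examples are a single induced count on four or more vertices, or a signed combination such as the assortativity statistic $W$. These cases remain open here.
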